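# The Sample Size Cost of Simultaneous Estimation in Doubly Penalized Multiple Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly penalized Gaussian likelihood estimates the coefficients of a multiple response regression together with the inverse covariance matrix of its errors. In fixed dimension, its coefficient estimator has the same limiting distribution as the plug-in estimator. With more predictors than observations, the criterion is unbounded below, and only its local minimizers can be used. In this paper, we ask how many observations are needed for an accurate local minimizer to exist. We consider Gaussian designs in which $k$ of $p$ predictors are relevant to all responses. The plug-in method needs $2k\log(p/k)$ observations. We show that the joint method has a sharp threshold at $\kappa k\log(p/k)$, and we give $\kappa$ in closed form. It is at least 4 and can be arbitrarily large. For two responses with equal error variances, error correlation $\rho$ and matching coefficient signs, $\kappa=4+8(1+\rho)/(1-\rho)$. Between the two thresholds, the likelihood equations can have accurate solutions, but these are not local minimizers. We also give a variational formula for responses with different supports.

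**Keywords:** Inverse covariance matrix estimation; Joint estimation; LASSO; Local minimizer; Multiple response; Phase transition

## 1. Introduction

When several responses are regressed on the same predictors, their errors are often correlated. Rothman et al. [12] proposed to use this correlation by minimizing the Gaussian negative log-likelihood with $L_1$ penalties on the coefficient matrix $B$ and the inverse covariance matrix $C$. Lee and Liu [8] studied a weighted version, the doubly penalized maximum likelihood (DML) estimator. They compared it with the plug-in joint weighted LASSO (PWL), in which $C$ is held fixed. In fixed dimension, they proved the same oracle properties for the PWL solution and for a local minimizer of the DML criterion. They also observed that the DML optimization can be unstable when the number of predictors $p$ reaches the sample size $n$. However, their results do not say when a good local minimizer survives in that range.

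Later work has given sufficient conditions for related procedures in high dimensions. Lin et al. [9] proved consistency of an alternating algorithm combined with screening. Chen and Gu [3] and Lv et al. [10] analyzed gradient methods for constrained likelihoods. These results give orders of magnitude for the sample size, rather than thresholds for the existence of a solution. Another approach is to remove the nonconvexity, as done by Städler et al. [13] and Sun and Zhang [14] for one response, and by Zhu [18] and Zhao and Feng [17] for several. However, this changes the estimator.

Sharp thresholds are available for convex methods. With a standard Gaussian design and $k\ll p$ relevant predictors, about $2k\log(p/k)$ observations are necessary and sufficient for $L_1$ recovery, and for the LASSO error to stay bounded as the signal grows. These results are due to Donoho and Tanner [6] and Donoho et al. [5], and they are the closest to ours. Wainwright [16] found the threshold for support recovery. Obozinski et al. [11] extended it to the multivariate group LASSO, where it depends on a Gram matrix of the normalized rows of $B$. A Gram matrix of signs plays a similar role below.

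In this paper, we determine the threshold for the nonconvex joint criterion, with unit weights on $B$ as in [12]. The obstruction is of second order. At a local minimizer, refitting the selected predictors can remove at most half of the residual sum of squares. This limits the amount of shrinkage, while a certain amount is needed to keep out the irrelevant predictors. The two requirements are compatible only when $n$ exceeds $\kappa k\log(p/k)$, where $\kappa$ is obtained from a matrix quadratic equation. To our knowledge, this threshold is new even for one response, where $\kappa=4$.

Section 2 describes the estimators. Section 3 states the thresholds, and Section 4 gives their consequences for the alternating algorithm. Section 5 evaluates $\kappa$ in some examples. Section 6 contains a discussion. All proofs are in the Appendix.

## 2. Methodology

Consider the model
$$Y=XB^*+E,$$
where $Y$ is $n\times m$, $X$ is $n\times p$, and the rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma$ nonsingular. Let $K$ be the set of nonzero rows of $B^*$, let $k=|K|$, and let $N$ be the complement of $K$. For any $B$, write $\Delta=B-B^*$ and $R=Y-XB$. We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. A subscript $J$ selects columns of $X$ and rows of a coefficient matrix. The projection on the column space of $X_J$ is $P_J$.

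The criterion is
$$Q(B,C)=-n\log\det C+\operatorname{tr}(RCR^T)+\lambda_1\|B\|_1+\lambda_2\sum_{l\ne l'}v_{ll'}|c_{ll'}|,\qquad C\succ0,\tag{1}$$
with $\lambda_1>0$ and $\lambda_2,v_{ll'}\ge0$. We often express $\lambda_1$ through
$$\theta=\frac{\lambda_1\sqrt k}{2n}.$$

A heuristic example shows why it matters whether $C$ is held fixed. Suppose that $m=1$, $\Sigma=\sigma^2$, $C=1/v$, and the relevant predictors are orthogonal with large coefficients. Minimizing over $B$ shrinks each coefficient by $\theta v/\sqrt k$, so the residual variance is about $\sigma^2+\theta^2v^2$. The second term is the large signal bias studied by Bellec [1]. To keep out most irrelevant predictors, we need
$$\frac{\theta^2v^2}{\sigma^2+\theta^2v^2}>\frac{2k\log(p/k)}{n}.\tag{2}$$
If $v$ is fixed, the left side can be made close to 1, and $n>2k\log(p/k)$ suffices. If $v$ is estimated jointly, it must solve $v=\sigma^2+\theta^2v^2$. Only the smaller root is a local minimum, and there the left side of (2) is at most $1/2$. This suggests that $n>4k\log(p/k)$ is needed. With several responses, the limit on shrinkage and the need for shrinkage can arise in different directions of the response space, so the loss can be much greater.

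### 2.1. Plug-in Estimator

For a given $C$, a *PWL solution* is a minimizer of the convex function $Q(\cdot,C)$. The choice $C=I$ gives the separate LASSO.

### 2.2. Doubly Penalized Estimator

If $X$ has rank $n$, we can take $R=0$ and $C=tI$ with $t\to\infty$, so (1) is unbounded below. We therefore call any local minimizer of (1) a *DML solution*.

For some results we use a quantitative version of this notion. A DML solution $(B,C)$ is *$\varepsilon$-regular* if the eigenvalues of $C$ lie in $[\varepsilon,1/\varepsilon]$, and
$$Q(B,C)\le Q(B',C')\quad\text{for all } B' \text{ and all } C'\succ0 \text{ with } \|C'-C\|\le\varepsilon.$$

## 3. Asymptotic Properties

We assume the following conditions throughout.

- **(A1)** $m$ and $\Sigma$ are fixed. The entries of $X$ are independent $\mathcal N(0,1)$ variables, independent of $E$.
- **(A2)** $k\to\infty$, $p/k\to\infty$, and $n/\{k\log(p/k)\}\to\delta\in(0,\infty)$.
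- **(A3)** The sign vectors of the nonzero rows of $B^*$ belong to a fixed set $\mathcal S\subset\{-1,0,1\}^m\setminus\{0\}$. For each $s\in\mathcal S$, the fraction of these rows with sign vector $s$ tends to $\pi_s>0$.
- **(A4)** $k\beta_{\min}^2\to\infty$, where $\beta_{\min}$ is the smallest absolute value of a nonzero entry of $B^*$.

Under (A1), $\|\Delta\|^2$ is the excess prediction error. Under (A4), the signal diverges, so an estimator with bounded error recovers almost all of it. We say that the responses have *common support* if $\mathcal S\subset\{-1,1\}^m$.

For $s\in\mathcal S$ and $C\succ0$, let $z_s(C)$ minimize $z^TC^{-1}z$ over all $z\in[-1,1]^m$ that agree with $s$ on its nonzero coordinates. Define
$$G(C)=\sum_{s\in\mathcal S}\pi_sz_s(C)z_s(C)^T,\qquad h_\theta(C)=-\log\det C+\operatorname{tr}(C\Sigma)-\theta^2\operatorname{tr}\{G(C)C^{-1}\}.\tag{3}$$
Each $z_s(C)$ is unique and continuous in $C$. By the envelope theorem, $h_\theta$ is continuously differentiable, and its stationary points are the solutions of
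$$C=C\Sigma C+\theta^2G(C).\tag{4}$$
With common support, $G(C)$ is the constant matrix $G=\sum_s\pi_sss^T$, which has unit diagonal.

### 3.1. Threshold for the PWL solution

We first describe the PWL solution when the penalty is large enough to control the irrelevant predictors.

**Lemma 1** (Limit of the PWL solution). *Fix $\theta>0$ and a compact set $\mathcal C$ of positive definite matrices on which*
$$\max_l\{C\Sigma C+\theta^2G(C)\}_{ll}<\delta\theta^2/2.\tag{5}$$
*The following limits hold in probability, uniformly over $C\in\mathcal C$ and the corresponding PWL solutions $B$:*

1. *$\Delta^T\Delta\to\theta^2C^{-1}G(C)C^{-1}$ and $R^TR/n\to\Sigma+\theta^2C^{-1}G(C)C^{-1}$;*
2. *if $\lambda_2=0$, then $\{Q(B,C)-\lambda_1\|B^*\|_1\}/n\to h_\theta(C)$.*

**Theorem 1** (Threshold for the PWL solution).

1. *Suppose that $\delta>2$ and the plug-in matrix converges in probability to a positive definite matrix. Then $\|\Delta\|=O_p(1)$ for every sufficiently large fixed $\theta$.*
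2. *With probability tending to 1, for all $C$ and $\lambda_1$, each column of every PWL solution has at most $(\delta/2+o(1))k$ nonzero entries in the rows $K$.*

With common support, the plug-in threshold is therefore $\delta=2$, whatever the correlations are. This is the constant known for one response [5, 6], and it serves as our benchmark.

### 3.2. Threshold for the DML solution

In this section we take $\lambda_2=0$ and consider all local minimizers. The following lemma holds for arbitrary data.

**Lemma 2** (Second order condition). *Let $(B,C)$ be a DML solution with $\lambda_2=0$. Let $a\in\mathbb R^m$, and let $J$ be a set of predictors such that $\beta_{jl}\ne0$ whenever $j\in J$ and $a_l\neq0$. Then $R^TR=nC^{-1}$ and*
$$\|P_JRCa\|^2\le\tfrac12\|RCa\|^2 .$$

For $m=1$, the lemma says that least squares refitting on the selected predictors leaves at least half of the residual sum of squares. It already implies a loss of a factor of two, for any pattern of supports.

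**Theorem 2** (Size of the DML solution). *Let $\lambda_2=0$. With probability tending to 1, for all $\lambda_1$, each column of every DML solution has at most $(\delta/4+o(1))k$ nonzero entries in the rows $K$, and at most $\max(1,3\delta)k$ nonzero entries in total.*

Now suppose that the support is common. Let $M=\Sigma^{1/2}G\Sigma^{1/2}$, let $\mu$ be its largest eigenvalue, and let $\theta_*=1/(2\sqrt\mu)$. With $A=\Sigma^{1/2}C\Sigma^{1/2}$, equation (4) reads $(2A-I)^2=I-4\theta^2M$. Hence (4) has a solution with $C\succeq\Sigma^{-1}/2$ if and only if $\theta\le\theta_*$. That solution is unique and equals
$$C_\theta=\tfrac12\,\Sigma^{-1/2}\{I+(I-4\theta^2M)^{1/2}\}\Sigma^{-1/2}.\tag{6}$$
The function $2\max_l(C_\theta)_{ll}/\theta^2$ is continuous and decreasing on $(0,\theta_*]$. Its minimum is
$$\kappa=4\mu\,\max_l\Big[\Sigma^{-1/2}\big\{I+(I-M/\mu)^{1/2}\big\}\Sigma^{-1/2}\Big]_{ll}.\tag{7}$$
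The next theorem is our main result.

**Theorem 3** (Sharp threshold for the DML solution). *Suppose that the support is common and $\lambda_2=0$.*

1. *(Existence) Let $\delta>\kappa$, and fix $\theta<\theta_*$ with $2\max_l(C_\theta)_{ll}<\delta\theta^2$. With probability tending to 1 there is a DML solution, and it can be chosen so that*
$$C\to_pC_\theta,\qquad \Delta^T\Delta\to_pC_\theta^{-1}-\Sigma\preceq\Sigma.$$
2. *(Nonexistence) Let $\delta<\kappa$. There is $c>0$ such that, with probability tending to 1, for all $\lambda_1>0$, every DML solution has $\operatorname{sign}(\beta_{jl})\ne\operatorname{sign}(\beta^*_{jl})$ for at least $ck$ entries with $j\in K$. In particular, $\|\Delta\|^2\ge ck\beta_{\min}^2\to\infty$.*

Theorem 3 shows that the transition is abrupt. At any $\delta>\kappa$, a limiting squared error of at most $\operatorname{tr}\Sigma$ is attainable. At any $\delta<\kappa$, no choice of tuning parameter gives a local minimizer with bounded error.

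Since $\mu\Sigma^{-1}\succeq G$ and $G$ has unit diagonal, (7) gives
$$4\le4\mu\max_l(\Sigma^{-1})_{ll}\le\kappa\le8\mu\max_l(\Sigma^{-1})_{ll}.$$
Moreover, $\kappa=4$ if and only if $G$ is proportional to $\Sigma^{-1}$.

### 3.3. Different supports and a penalty on $C$

We now allow any $\mathcal S$, and any penalty on $C$ such that
$$\lambda_2\max_{l,l'}v_{ll'}\le n\nu_n\quad\text{for a deterministic positive sequence }\nu_n\to0.\tag{8}$$
The weights may depend on the data. For example, (8) holds if $\lambda_2=o(\sqrt n)$, as in [8], and the weights are $O(\sqrt n)$. Define
$$\kappa_-=\inf\Big\{\frac{2\max_lc_{ll}}{\theta^2}:\ \theta>0,\ C\text{ is a local minimizer of }h_\theta\Big\},$$
and define $\kappa_+$ in the same way with strict local minimizers.

**Theorem 4** (Threshold for general supports). *Suppose that (8) holds.*

1. *(Existence) If $\delta>\kappa_+$, there are $\theta,\varepsilon>0$ such that, with probability tending to 1, there is an $\varepsilon$-regular DML solution with $\|\Delta\|=O(1)$.*
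2. *(Nonexistence) If $\delta<\kappa_-$, then for each $\varepsilon>0$, with probability tending to 1, there is no $\varepsilon$-regular DML solution for any $\lambda_1>0$.*
3. *(Sharpness) We have $\kappa_-\le\kappa_+<\infty$. For each $(\mathcal S,\pi)$, the two constants are equal for Lebesgue almost every $\Sigma$. With common support, both equal $\kappa$ for every $\Sigma$.*

Thus a penalty on $C$ of size $o(n)$ does not move the threshold for regular solutions. The proof is unchanged if the diagonal of $C$ is also penalized, subject to (8).

## 4. Computational Algorithm

The DML solution is usually computed by alternating minimization [8, 12]. For $\lambda_2=0$, the algorithm can be written in terms of $\Omega=C^{-1}$.

**Algorithm 1: Alternating Minimization**

**Step 1** ($B$ update). Compute a PWL solution for $C=\Omega^{-1}$.

**Step 2** ($C$ update). Replace $\Omega$ by $T_n(\Omega)=R^TR/n$.

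**Step 3** (Iteration). Return to Step 1 as long as $\Omega$ is nonsingular.

The fitted values in Step 1 are unique by strict convexity, and they depend continuously on $C$. Thus $T_n$ is a well-defined continuous map.

**Theorem 5** (Fixed points of Algorithm 1). *Suppose that the support is common and $\lambda_2=0$.*

1. *Let $\delta$ and $\theta$ be as in part 1 of Theorem 3. There is a fixed neighborhood of $C_\theta^{-1}$ such that, with probability tending to 1, all iterates started in it remain in it, and their limit points lie within $o(1)$ of $C_\theta^{-1}$.*
2. *Let $G$ be nonsingular and $2<\delta<\kappa$. For each sufficiently small fixed $\theta$, with probability tending to 1, the algorithm has a fixed point with $\|\Delta\|=O(1)$. This point is not a local minimizer of (1), and it does not attract any neighborhood of itself.*

Part 2 shows that the threshold $\kappa$ cannot be detected from the likelihood equations alone. In this case they have accurate solutions as soon as the plug-in method succeeds.

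## 5. Numerical Examples

We evaluate (7) when $\Sigma$ has unit diagonal and all correlations equal to $\rho$. First suppose that each relevant predictor acts on all responses in the same direction, so that $G=\mathbf 1\mathbf 1^T$. Then $\mu=m\{1+(m-1)\rho\}$ and $M/\mu$ is the projection on $\mathbf 1$. Hence
$$\kappa=4+8(m-1)\,\frac{1+(m-1)\rho}{1-\rho}.$$
Next suppose that $m=2$ and the signs are uncorrelated, so that $G=I$. Then
$$\kappa=2+2\,\frac{1+|\rho|}{1-|\rho|}\left(1+\sqrt{\frac{2|\rho|}{1+|\rho|}}\right).$$

**Table 1.** Thresholds for $n/\{k\log(p/k)\}$. These are limiting constants computed from the formulas, not simulation results.

| Method and setting | $\rho=0$ | $\rho=0.5$ | $\rho=0.9$ |
|---|---|---|---|
| PWL, any $m$ | 2 | 2 | 2 |
| DML, $m=2$, uncorrelated signs | 4 | 12.9 | 77.0 |
| DML, $m=2$, equal signs | 12 | 28 | 156 |
| DML, $m=5$, equal signs | 36 | 196 | 1476 |

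With equal signs and independent errors, $\kappa=8m-4$. The requirement of the joint method then scales with the total number $mk$ of nonzero coefficients, while that of the plug-in method scales with $k$. In both examples $\kappa\to\infty$ as $\rho\to1$. Strong correlation, which is the usual reason for joint estimation, can therefore be what prevents an accurate solution from existing.

## 6. Discussion

In this paper, we have found the sample size at which the doubly penalized likelihood acquires an accurate local minimizer. With common support, it is at least twice the sample size needed by the plug-in method, and the ratio is unbounded. This gives quantitative support to the advice of Lee and Liu [8] to begin with a plug-in or separate fit when $p$ is large.

Our results assume a fixed number of responses, a standard Gaussian design and unit weights on $B$. They do not cover $\lambda_2$ of order $n$. For different supports or $\lambda_2>0$, the sharp statement concerns regular solutions only, and for different supports it excludes a null set of covariance matrices. It would be of interest to find the threshold for adaptive weights, which reduce the shrinkage bias that causes the instability.

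## Appendix A. Preliminaries

A bar denotes division by $\sqrt n$, so that $\bar R=\bar E-\bar X\Delta$. Let $x^j$ be the $j$-th column of $X$. Put
$$L=\log(p/k),\qquad\omega=\sqrt{2L/n},\qquad a_0=m\max(1,3\delta).$$
By (A2), $k=o(n)$ and $k\omega^2\to2/\delta$. Let $W=[\bar E\Sigma^{-1/2},\bar X_K]$, and let $P$ be the projection on its column space. Matrix remainders $o(1)$ and $O(1)$ refer to the Frobenius norm.

### Appendix A.1. Properties of the design

**Lemma 3** (Uniform bounds). *There are $c_0>0$ and $\eta=\eta_n\to0$ such that the following hold on an event $\mathcal E_n$ whose probability tends to 1.*

- **(D1)** *$\|W^TW-I\|_{op}\le\eta$.*
- **(D2)** *$\|\bar X_J\|_{op}\le1+(1+\eta)\omega\sqrt{|J|}$ for all $J$ with $|J|\ge k$.*
- **(D3)** *The smallest singular value of $[W,\bar X_J]$ is at least $c_0$ for all $J\subset N$ with $|J|\le a_0k$.*
- **(D4)** *$\|\bar X^Tu\|_\infty\ge(1-\eta)\omega\|u\|$ for all $u\in\mathbb R^n$.*
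- **(D5)** *For all $n\times m$ matrices $V$ with $PV=V$,*
$$\sum_{j\in N}\big\{\|V^T\bar x^j\|-(1+\eta)\omega\|V\|_{op}\big\}_+^2\le\eta\|V\|_{op}^2.$$

Bounds of the type (D4) go back to Gluskin [7]. We give a proof because we need the exact constant.

*Proof.* It suffices to prove each statement for every fixed $\eta>0$. We use two standard facts. First, the singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ [4]. Second, the unit ball and the unit sphere of a $d$-dimensional normed space have $\epsilon$-nets of size at most $(3/\epsilon)^d$, for $0<\epsilon<1$.

(D1) follows from the first fact and $k=o(n)$. For (D2), there are at most $e^{q(L+1)}$ sets of size $q\ge k$. Take $t^2=2q(L+2)$ and sum over $q$.

For (D3), it suffices to consider $|J|=\lfloor a_0k\rfloor$. For large $n$ there are at most $e^{2a_0n/\delta}$ such sets. By (D1) and (D2), $\|[W,\bar X_J]\|_{op}\le a_1$ for a constant $a_1$. For a fixed unit vector $y$ and $c_0<1/2$, the Chernoff bound for $\chi^2_n$ gives
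$$\Pr\{\|[W,\bar X_J]y\|\le2c_0\}\le(2c_0\sqrt e)^n.$$
A $(c_0/a_1)$-net of the unit sphere has $e^{o(n)}$ points. A union bound proves (D3) if $2c_0\sqrt e<e^{-2a_0/\delta-1}$.

For (D4), fix $\epsilon\in(0,1/3)$ and a unit vector $u_0$. The number of $j$ with $|u_0^T\bar x^j|\ge(1-\epsilon)\omega$ is binomial. For large $n$ its mean is at least $pe^{-(1-\epsilon)L}=ke^{\epsilon L}$, and $ke^{\epsilon L}/n\to\infty$. The number is thus less than $n$ with probability at most $\exp(-ke^{\epsilon L}/8)$. With probability tending to 1, every point $u_0$ of an $\epsilon$-net of the sphere therefore has a set $J$ of $n$ such indices. If $\|u-u_0\|\le\epsilon$, then (D2) and $\omega\sqrt n\to\infty$ give
$$\sqrt n\,\|\bar X^Tu\|_\infty\ge\|\bar X_J^Tu\|\ge(1-\epsilon)\omega\sqrt n-\epsilon\|\bar X_J\|_{op}\ge(1-3\epsilon)\omega\sqrt n .$$

For (D5), condition on $W$. Let $\mathcal V=\{V:PV=V,\ \|V\|_{op}\le1\}$ and
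$$f(V)=\Big[\sum_{j\in N}\big(\|V^Tx^j\|-\sqrt{2L}-\sqrt m\big)_+^2\Big]^{1/2}.$$
For fixed $V\in\mathcal V$, this is a 1-Lipschitz function of $X_N$, and
$$\mathbb Ef(V)^2\le p\int_0^\infty2t\,e^{-(\sqrt{2L}+t)^2/2}\,dt\le2k.$$
An $\epsilon$-net of $\mathcal V$ in operator norm has at most $(3/\epsilon)^{m(k+m)}$ points. By Gaussian concentration, $f=O(\sqrt k)$ on the net with probability tending to 1. The convex hull of the net contains $(1-\epsilon)\mathcal V$, and $f$ is convex. Hence $f((1-\epsilon)V)=O(\sqrt k)$ uniformly on $\mathcal V$. Dividing by $(1-\epsilon)\sqrt n$ and taking $\epsilon$ small proves (D5). ∎

All remaining arguments are deterministic and take place on $\mathcal E_n$.

### Appendix A.2. Two consequences

Let $B$ be a PWL solution for $C$, and let $u_l$ be the $l$-th column of $\bar RC$. The optimality conditions are
$$\bar X^T\bar RC=\theta Z/\sqrt k,\qquad Z\in\partial\|B\|_1.\tag{A.1}$$
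By (D4),
$$\|u_l\|^2\le\frac{\theta^2}{(1-\eta)^2k\omega^2}=\{\delta/2+o(1)\}\theta^2.\tag{A.2}$$
These statements also apply to DML solutions, since $Q$ is convex in $B$.

Next, uniformly over $\xi\in\mathbb R^p$,
$$\|\xi\|\le O(1)\big(\|\bar X\xi\|+\|\xi_N\|_1/\sqrt k\big).\tag{A.3}$$
To see this, we use the block argument of [2]. Split $N$ into blocks $J_1,J_2,\dots$ of size $k$, the last possibly smaller, in decreasing order of $|\xi_j|$. Then $\sum_{i\ge2}\|\xi_{J_i}\|\le\|\xi_N\|_1/\sqrt k$. By (D2) and (D3),
$$\|\bar X\xi\|\ge c_0\|\xi_{K\cup J_1}\|-O(1)\sum_{i\ge2}\|\xi_{J_i}\|,$$
and (A.3) follows.

## Appendix B. Proofs of Lemma 1 and Theorem 1

### Appendix B.1. Proof of Lemma 1

Define
$$F(B,C)=\|\bar RC^{1/2}\|^2+2\theta(\|B\|_1-\|B^*\|_1)/\sqrt k .$$
The PWL solutions are the minimizers of $F(\cdot,C)$. We first construct an approximate minimizer. Let $Z^\circ$ be the $k\times m$ matrix whose row $j$ is $z_s(C)^T$, where $s$ is the sign vector of row $j$ of $B^*$. Put
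$$\Delta^\circ_K=-\theta Z^\circ C^{-1}/\sqrt k,\qquad\Delta_N^\circ=0,\qquad B^\circ=B^*+\Delta^\circ.$$
Clearly $Z^\circ\in\partial\|B_K^*\|_1$. For large $n$, we also have $Z^\circ\in\partial\|B^\circ_K\|_1$. Indeed, where $s_l\ne0$ the sign is unchanged, by (A4). Where $s_l=0$, the optimality of $z=z_s(C)$ gives $(C^{-1}z)_l=0$ if $|z_l|<1$, and $z_l(C^{-1}z)_l\le0$ if $|z_l|=1$.

It follows that $\|B^\circ\|_1-\|B^*\|_1=\langle Z^\circ,\Delta_K^\circ\rangle$. Since $Z^{\circ T}Z^\circ/k\to G(C)$, property (D1) gives
$$\Delta^{\circ T}\Delta^\circ=\theta^2C^{-1}G(C)C^{-1}+o(1),\qquad\bar R^{\circ T}\bar R^\circ=\Sigma+\Delta^{\circ T}\Delta^\circ+o(1),\tag{B.1}$$
$$F(B^\circ,C)=h_\theta(C)+\log\det C+o(1).\tag{B.2}$$
These relations do not use (5). They are uniform over bounded $\theta$ and compact sets of $C$.

Let $U^\circ=\bar R^\circ C$. By (D1), $\bar X_K^TU^\circ=\theta Z^\circ/\sqrt k+o(1)$. By (5) and (B.1), there is $\zeta>0$ such that, for large $n$, each column of $U^\circ$ has norm at most $(1-2\zeta)\theta\sqrt{\delta/2}$. Applying (D5) to one column at a time, we obtain
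$$\bar X_N^TU^\circ=\theta Z'/\sqrt k+o(1)\quad\text{with }\|Z'\|_\infty\le1-\zeta .$$

Now let $B=B^\circ+\Xi$ be a PWL solution. Since $\|B\|_1-\|B^\circ\|_1\ge\langle Z^\circ,\Xi_K\rangle+\|\Xi_N\|_1$, expanding the square gives
$$0\ge F(B,C)-F(B^\circ,C)\ge\|\bar X\Xi C^{1/2}\|^2+2\zeta\theta\|\Xi_N\|_1/\sqrt k-o(1)\|\Xi\|.$$
Together with (A.3), this forces $\|\bar X\Xi\|$, $\|\Xi_N\|_1/\sqrt k$ and $\|\Xi\|$ to tend to zero. The same display then gives $F(B,C)=F(B^\circ,C)+o(1)$. The lemma follows from (B.1) and (B.2). ∎

### Appendix B.2. Proof of Theorem 1

The diagonal entries of $G(C)$ are at most 1. If $\delta>2$, condition (5) therefore holds on any given compact set when $\theta$ is large. Part 1 follows from Lemma 1.

For part 2, let $J=\{j\in K:\beta_{jl}\ne0\}$. By (A.1) and (D1),
$$\theta^2|J|/k=\|\bar X_J^Tu_l\|^2\le(1+\eta)\|P_Ju_l\|^2.\tag{B.3}$$
Now use $\|P_Ju_l\|\le\|u_l\|$ and (A.2). ∎

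## Appendix C. Proof of Lemma 2

We begin with an identity. Let $B$ be a PWL solution for $C$. For $a\ne0$ and $g\in\mathbb R^p$ with $w=\bar Xg\ne0$, put
$$c_a=a^TCa,\qquad u=\bar RCa,\qquad\varrho=\frac{\langle w,u\rangle^2}{c_a\|w\|^2}.$$
For $x>0$, define
$$\tau=\frac{x\langle w,u\rangle}{c_a\|w\|^2},\qquad B_x=B+\tau ga^T,\qquad C_x=C+\frac{x}{c_a}Caa^TC.$$
Suppose that
$$\|B_x\|_1=\|B\|_1+\tau\langle Z,ga^T\rangle.\tag{C.1}$$
By (A.1), the change in the penalty on $B$ then cancels the term $-2\tau\langle w,u\rangle$ from the quadratic loss. Also $\det C_x=(1+x)\det C$. Apart from the penalty on $C$, the change in $Q/n$ is therefore
$$-\log(1+x)+\tau^2c_a\|w\|^2+\frac{x}{c_a}\|u-\tau c_aw\|^2=\frac{x\|u\|^2}{c_a}-\log(1+x)-\varrho x^2(1-x).\tag{C.2}$$

Now let $(B,C)$, $a$ and $J$ be as in the lemma. Stationarity in $C$ gives $\bar R^T\bar R=C^{-1}$, so $\|u\|^2=c_a$. We may assume that $P_Ju\ne0$. Choose $g$ supported on $J$ with $w=P_Ju$, so that $\varrho=\|P_Ju\|^2/\|u\|^2$. Only nonzero entries of $B$ are perturbed, so (C.1) holds for small $x$. The change (C.2) equals $(1/2-\varrho)x^2+O(x^3)$. Local minimality gives $\varrho\le1/2$. ∎

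## Appendix D. Proof of Theorem 2

The next lemma shows that the second order condition makes a solution sparse, and that the irrelevant predictors then contribute almost nothing to it. No bounds on $\theta$ or $C$ are assumed.

**Lemma 4** (Irrelevant predictors). *Consider a sequence of data in $\mathcal E_n$, values of $\theta$, and pairs $(B,C)$ such that $B$ is a PWL solution for $C$. Put $H=\bar RC^{1/2}$ and $\Gamma=\Delta C^{1/2}$. Let $g_l$ be the sign vector of column $l$ of $B$. Suppose that*
$$H^TH\to I,\qquad\langle\bar Xg_l,u_l\rangle^2\le\{1/2+o(1)\}\,c_{ll}\|\bar Xg_l\|^2\quad(l=1,\dots,m).\tag{D.1}$$
*Then:*

1. *$c_{ll}\le\{\delta/2+o(1)\}\theta^2$ for each $l$;*
2. *for large $n$, each column of $B$ has at most $\max(1,3\delta)k$ nonzero entries;*
3. *$\|C\|=O(1)$ and $\|\Gamma\|=O(1)$;*
4. *$\|\Gamma_N\|=o(1)$ and $H=\bar EC^{1/2}-\bar X_K\Gamma_K+o(1)$.*

*Proof.* By (D.1), $\|u_l\|^2=\{1+o(1)\}c_{ll}$. Thus (A.2) gives part 1, and equivalently
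$$\omega\sqrt{c_{ll}}\le\{1+o(1)\}\theta/\sqrt k.\tag{D.2}$$

Suppose that column $l$ has $q\ge k$ nonzero entries, and put $y=\omega\sqrt q$. By (A.1), $\langle\bar Xg_l,u_l\rangle=\theta q/\sqrt k$. By (D2), $\|\bar Xg_l\|\le(1+\eta)\sqrt q(1+y)$. Substituting these and (D.2) in (D.1), we get
$$y\le\{2^{-1/2}+o(1)\}(1+y).$$
Hence $y\le1+\sqrt2+o(1)$, and $q\le\{3+2\sqrt2+o(1)\}\delta k/2<3\delta k$. This proves part 2.

By part 2, $\Gamma_N$ has at most $a_0k$ nonzero rows. Applying (D3) to $H=\bar EC^{1/2}-\bar X\Gamma$ gives
$$c_0^2\{\operatorname{tr}(C\Sigma)+\|\Gamma\|^2\}\le\|H\|^2=m+o(1),$$
which is part 3.

For part 4, put $t=\theta\|B_N\|_1/\sqrt k$. By (A.1), $t=\langle\bar X_N\Gamma_N,H\rangle$. By (D2) and part 2, $\|\bar X_N\Gamma_N\|=O(\|\Gamma_N\|)$, so $t=O(\|\Gamma_N\|)$. Since $(I-P)H=-(I-P)\bar X_N\Gamma_N$,
$$t+\|(I-P)\bar X_N\Gamma_N\|^2=\langle\bar X_N\Gamma_N,PH\rangle\le\sum_{j\in N}\|\gamma_j\|\,\|(PH)^T\bar x^j\|,$$
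where $\gamma_j$ is row $j$ of $\Gamma$. We have $\|PH\|_{op}\le1+o(1)$. By (D5) and the Cauchy–Schwarz inequality, the right side is at most
$$\{1+o(1)\}\,\omega\sum_{j\in N}\|\gamma_j\|+o(1)\|\Gamma_N\|.$$
For $j\in N$, we have $\|\gamma_j\|\le\sum_l|\beta_{jl}|\sqrt{c_{ll}}$. Thus (D.2) gives $\omega\sum_{j\in N}\|\gamma_j\|\le\{1+o(1)\}t$. Cancelling $t$ and using (D3), we obtain
$$c_0^2\|\Gamma_N\|^2\le\|(I-P)\bar X_N\Gamma_N\|^2\le o(1)(t+\|\Gamma_N\|)=o(1)\|\Gamma_N\|.$$
Therefore $\Gamma_N$ and $\bar X_N\Gamma_N$ are both $o(1)$. ∎

We now prove Theorem 2. The first bound follows from (B.3) and (A.2), because Lemma 2 gives $\|P_Ju_l\|^2\le\|u_l\|^2/2$. Next, apply Lemma 2 with $a$ the $l$-th coordinate vector and $J$ the support of column $l$. It shows that every DML solution with $\lambda_2=0$ satisfies (D.1) with no error terms. The second bound is then part 2 of Lemma 4. ∎

## Appendix E. Proof of Theorem 3

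### Appendix E.1. Existence

The following lemma holds for general supports.

**Lemma 5** (Persistence of strict minima). *Suppose that (8) holds. Let $C_0$ be a strict local minimizer of $h_\theta$ with $2\max_l(C_0)_{ll}<\delta\theta^2$. Then, for some $\varepsilon>0$ and all large $n$, there is on $\mathcal E_n$ an $\varepsilon$-regular DML solution with $C\to C_0$ and $\Delta^T\Delta\to C_0^{-1}-\Sigma$.*

*Proof.* By (4), condition (5) holds at $C_0$. Let $\mathcal C$ be the closed ball of radius $2\varepsilon$ about $C_0$. For small $\varepsilon$, condition (5) holds on $\mathcal C$, all eigenvalues there lie in $[\varepsilon,1/\varepsilon]$, and $C_0$ is the only minimizer of $h_\theta$ on $\mathcal C$.

Let $(B,C)$ minimize $Q$ over $\mathbb R^{p\times m}\times\mathcal C$. By Lemma 1 and (8), $\{\min_{B'}Q(B',\cdot)-\lambda_1\|B^*\|_1\}/n$ converges to $h_\theta$ uniformly on $\mathcal C$. Hence $C\to C_0$, and $(B,C)$ is $\varepsilon$-regular once $\|C-C_0\|\le\varepsilon$. The limit of $\Delta^T\Delta$ follows from Lemma 1 and (4). ∎

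As a function of $\Omega=C^{-1}$, the first two terms of $h_\theta$ are $\log\det\Omega+\operatorname{tr}(\Sigma\Omega^{-1})$. Their second derivative in a symmetric direction $A$ is
$$\operatorname{tr}\big\{(C^{1/2}AC^{1/2})^2\,(2C^{1/2}\Sigma C^{1/2}-I)\big\}.\tag{E.1}$$
This quadratic form is positive definite if $C\succ\Sigma^{-1}/2$. It is positive semidefinite only if $C\succeq\Sigma^{-1}/2$, as is seen by taking $A$ of rank one. This convexity region was used by Zwiernik et al. [19].

With common support, the last term of $h_\theta$ is linear in $\Omega$. For $\theta<\theta_*$, the stationary point $C_\theta$ satisfies $C_\theta\succ\Sigma^{-1}/2$, so it is a strict local minimizer. Lemma 5 now gives part 1 of the theorem.

### Appendix E.2. Nonexistence

Suppose that no $c>0$ makes the assertion of part 2 true on $\mathcal E_n$ for all large $n$. Then, along a subsequence, there are data in $\mathcal E_n$, values of $\theta$, and DML solutions with $o(k)$ sign disagreements in the rows $K$. We show that this implies $\delta\ge\kappa$.

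Let $K_1\subset K$ be the set of rows containing a disagreement, and let $K_0=K\setminus K_1$. Put $S=\operatorname{sign}(B^*)$, so that $Z_{K_0}=S_{K_0}$. Lemma 4 applies, and $H^TH=I$. Parts 3 and 4 of that lemma, together with (D1) and (A.1), give
$$C^{1/2}\Sigma C^{1/2}+\Gamma_K^T\Gamma_K=I+o(1),\tag{E.2}$$
$$\theta Z_KC^{-1/2}/\sqrt k=\bar X_K^TH=-\Gamma_K+o(1).\tag{E.3}$$

We first show that the rows $K_1$ are negligible. For large $n$, each $s\in\mathcal S$ occurs at least $\pi_sk/2$ times among the rows of $Z_{K_0}$. Since $\|\Gamma\|=O(1)$, (E.3) implies
$$\theta\|C^{-1/2}s\|=O(1)\qquad(s\in\mathcal S).\tag{E.4}$$
Hence $\theta S_{K_1}C^{-1/2}/\sqrt k=o(1)$. Monotonicity of the subdifferential of the $L_1$ norm, followed by (E.3), gives
$$0\le\frac{\theta}{\sqrt k}\langle Z_{K_1}-S_{K_1},\Delta_{K_1}\rangle=\langle-\Gamma_{K_1}+o(1),\Gamma_{K_1}\rangle.$$
Thus $\Gamma_{K_1}=o(1)$.

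Next, all entries of $B_{K_0}$ are nonzero, because the support is common. Lemma 2 therefore applies with $J=K_0$ and every $a$, and it gives $\|P_{K_0}H\|_{op}^2\le1/2$. By (D1) and (E.3), $\|\Gamma_{K_0}\|_{op}^2\le1/2+o(1)$. Now (E.2) yields
$$\{1/2-o(1)\}I\preceq C^{1/2}\Sigma C^{1/2}\preceq\{1+o(1)\}I.$$
So $C$ stays in a compact set of positive definite matrices. By (E.4) and part 1 of Lemma 4, $\theta$ stays in a compact subset of $(0,\infty)$.

Pass to a subsequence along which $(C,\theta)\to(C_0,\theta_0)$. By (E.3) and $\Gamma_{K_1}=o(1)$, we have $\Gamma_K^T\Gamma_K\to\theta_0^2C_0^{-1/2}GC_0^{-1/2}$. Thus (E.2) shows that $C_0$ solves (4), and we have seen that $C_0\succeq\Sigma^{-1}/2$. It follows that $\theta_0\le\theta_*$ and $C_0=C_{\theta_0}$. Finally, part 1 of Lemma 4 gives
$$\delta\ge2\max_l(C_{\theta_0})_{ll}/\theta_0^2\ge\kappa.$$
This contradicts $\delta<\kappa$. ∎

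## Appendix F. Proof of Theorem 4

Part 1 follows from Lemma 5 and the definition of $\kappa_+$.

### Appendix F.1. Nonexistence

Fix $\varepsilon>0$. Suppose that, along a subsequence, there are data in $\mathcal E_n$ and $\varepsilon$-regular solutions $(B,C)$. We show that $\delta\ge\kappa_-$.

We first verify (D.1). By (8), the penalty on $C$ in $Q/n$ has Lipschitz constant $O(\nu_n)$. Optimality in $C$ gives $\bar R^T\bar R=C^{-1}+O(\nu_n)$, and hence $H^TH=I+O(\nu_n)$.

If $g_l\ne0$, apply (C.2) with $g=g_l$ and $a$ the $l$-th coordinate vector. Here $\langle w,u\rangle>0$ by (A.1), so $\tau>0$ and (C.1) holds for every $x>0$. Take $x=\sqrt{\nu_n}$. For large $n$ we have $\|C_x-C\|\le\varepsilon$, so regularity gives
$$0\le x^2/2-\varrho x^2(1-x)+O(\nu_nx).$$
Thus $\varrho\le1/2+o(1)$, which proves (D.1).

Lemma 4 and $C\succeq\varepsilon I$ now show that $\|\Delta\|=O(1)$ and that $\theta$ is bounded away from zero. By (A4), all but $o(k)$ of the nonzero entries of $B^*$ have the correct sign in $B$. Hence $\|Z_K\|^2\ge\{1-o(1)\}k$. Since $\theta\|Z_K\|/\sqrt k=\|\bar X_K^T\bar RC\|=O(1)$, the sequence $\theta$ is also bounded above. Pass to a subsequence along which $(C,\theta)\to(C_0,\theta_0)$.

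Let $Z^\circ$ and $F$ be as in Appendix B.1. We have $\|B\|_1-\|B^*\|_1\ge\langle Z^\circ,\Delta_K\rangle$. By Lemma 4, (D1), and completion of the square,
$$
\begin{aligned}
F(B,C)&\ge\operatorname{tr}(C\Sigma)+\|\Delta_KC^{1/2}\|^2+2\theta\langle Z^\circ,\Delta_K\rangle/\sqrt k-o(1)\\
&\ge\operatorname{tr}(C\Sigma)-\theta^2\|Z^\circ C^{-1/2}\|^2/k-o(1)\\
&=h_\theta(C)+\log\det C-o(1).
\end{aligned}
$$
Fix $C'\succ0$ with $\|C'-C_0\|<\varepsilon$, and construct $B^\circ$ for $C'$. For large $n$, regularity gives $Q(B,C)\le Q(B^\circ,C')$. By the last display, (B.2) and (8), we obtain $h_{\theta_0}(C_0)\le h_{\theta_0}(C')$. Hence $C_0$ is a local minimizer of $h_{\theta_0}$. Part 1 of Lemma 4 gives $\delta\ge2\max_l(C_0)_{ll}/\theta_0^2\ge\kappa_-$.

### Appendix F.2. Sharpness

Clearly $\kappa_-\le\kappa_+$. The last term of $h_\theta$ is convex in $\Omega=C^{-1}$, since it is the negative of a minimum of linear functions. By (E.1), $h_\theta$ is strictly convex in $\Omega$ on $\{0\prec\Omega\prec2\Sigma\}$. At $\theta=0$, its minimizer is $\Omega=\Sigma$. For small $\theta$ it therefore has a strict local minimizer near $\Sigma$, and so $\kappa_+<\infty$.

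With common support, (E.1) shows that any local minimizer of $h_\theta$ equals $C_\theta$, with $\theta\le\theta_*$. It also shows that $C_\theta$ is a strict local minimizer for $\theta<\theta_*$. Hence $\kappa_-=\kappa_+=\kappa$.

For general supports, it suffices to show that, for almost every $\Sigma$, each $h_\theta$ has finitely many stationary points. Every local minimizer is then strict. Put $C=\theta^2D$. Since $G(C)=G(D)$, equation (4) becomes
$$\Psi(D):=D^{-1}-D^{-1}G(D)D^{-1}=\theta^2\Sigma.$$
Let $\mathcal I$ be the set of coordinates at which $z=z_s(D)$ equals $\pm1$. Then $z=D_{\cdot\mathcal I}D_{\mathcal I\mathcal I}^{-1}z_{\mathcal I}$. There are finitely many choices of $(\mathcal I,z_{\mathcal I})$ for each $s$. At every point, $\Psi$ thus agrees with one of finitely many rational maps
$$\Psi_i(D)=D^{-1}-D^{-1}G_i(D)D^{-1},$$
where $G_i$ is smooth on the positive definite cone and homogeneous of degree zero.

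Let $d=m(m+1)/2$. As $\tau\to\infty$, the map $D\mapsto\tau\Psi_i(\tau D)$ and its derivative converge to those of $D\mapsto D^{-1}$. The Jacobian determinant of $\Psi_i$ is therefore a nonzero rational function, and its zero set $\mathcal Z_i$ has dimension at most $d-1$.

Points outside $\mathcal Z_i$ are isolated in their fibers, and a semialgebraic set has finitely many isolated points. So every infinite fiber of $\Psi_i$ meets $\mathcal Z_i$ in a set of dimension at least 1. For a semialgebraic map on a set of dimension $r$, the values whose fibers have positive dimension form a semialgebraic set of dimension at most $r-1$ [15, Chapter 4]. The values of $\Psi_i$ with infinite fibers thus form a set of dimension at most $d-2$. Their positive multiples form a set of dimension at most $d-1$, which is Lebesgue null. If $\Sigma$ lies outside these finitely many null sets, then $\Psi(D)=\theta^2\Sigma$ has finitely many solutions for every $\theta>0$. ∎

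## Appendix G. Proof of Theorem 5

By Lemma 1, $T_n$ converges to $T(\Omega)=\Sigma+\theta^2\Omega G\Omega$, uniformly on compact sets where $C=\Omega^{-1}$ satisfies (5).

For part 1, the point $\Omega_0=C_\theta^{-1}$ is fixed by $T$, and (5) holds near it. The derivative of $T$ at $\Omega_0$ is $A\mapsto\Lambda A+A\Lambda^T$, where
$$\Lambda=\theta^2\Omega_0G=I-\Sigma C_\theta.$$
By (6), the eigenvalues of $\Lambda$ lie in $[0,1/2)$, so the derivative has spectral radius less than 1. In a suitable norm $\|\cdot\|_*$, there are thus $r<1$ and a closed ball about $\Omega_0$ on which
$$\|T_n(\Omega)-\Omega_0\|_*\le r\|\Omega-\Omega_0\|_*+o(1).$$
Iterating this inequality proves part 1.

For part 2, put $V=\theta^2\Omega$ and $b=1/(4\|G\|_{op})$. Consider the ball $\mathcal B=\{V=V^T:\|V-G^{-1}\|_{op}\le b\}$, whose elements are positive definite. On $\mathcal B$, the left side of (5) is $\theta^2\{1+O(\theta^2)\}$. Since $\delta>2$, condition (5) holds there for small $\theta$. We also require $\theta^2\|\Sigma\|_{op}\le b/4$.

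The continuous map $V\mapsto2V-\theta^2T_n(V/\theta^2)$ converges uniformly on $\mathcal B$ to
$$2V-\theta^2\Sigma-VGV=G^{-1}-\theta^2\Sigma-(V-G^{-1})G(V-G^{-1}).$$
This limit lies within $b/2$ of $G^{-1}$, so for large $n$ the map sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $V$, and $\Omega=V/\theta^2$ is then a fixed point of $T_n$. Lemma 1 gives $\|\Delta\|=O(1)$ at this point. By Theorem 3, it is not a local minimizer of $Q$.

Finally, $\min_BQ(B,\Omega^{-1})$ is continuous in $\Omega$ and does not increase along Algorithm 1. If the iterates from all nearby starting values converged to the fixed point, it would be a local minimizer of this function, and hence would give a local minimizer of $Q$. This is a contradiction. ∎
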